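\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asp}{Assumption}
\newtheorem{rmk}{Remark}

\title{Convergence of Generalized Wasserstein Gradient Descent:\\ A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Wasserstein gradient descent (GWG) is a particle-based sampler driven by a learned vector field.
The main theorems of Cheng, Zhang, Yu and Zhang (2023) bound its score divergence with no smoothness assumption on the target.
We show that these theorems cannot be proved as stated: they fail for a one-dimensional Gaussian target, whatever the step size.
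We then give a short proof of corrected statements by following the score along the particles.
Under the original hypotheses, the claimed bounds hold after one explicit term is added.
Under a H\"older-type condition on the target score, the claimed rate $(d/N)^{q/(q+1)}$ holds for every $q>1$, with enlarged smoothness constants.
For strongly convex and smooth regularizers, the original bound holds unchanged, and can be improved, if the Lipschitz bound on the learned fields also holds for the target score.
\end{abstract}

\section{Introduction}

Sampling from a density known up to a constant is a basic task in Bayesian computation.
Particle-based variational inference approaches it by moving particles along vector fields that lower the Kullback--Leibler (KL) divergence to the target.
In the GWG method of Cheng et al.\ \cite{gwg}, the field is a neural network trained with a convex regularizer.
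Their main results \cite[Theorems 3 and 4]{gwg} give convergence rates in discrete time, using the interpolation and averaging arguments developed for Langevin Monte Carlo \cite{vw,bces}.
The proof takes ten lemmas and treats three classes of regularizers separately.

Later work has studied neighbouring questions.
Bonet et al.\ \cite{bonet} analyze the scheme with exact gradients under relative smoothness conditions, and Ta et al.\ \cite{ta} study ordinary Wasserstein gradient descent for sampling.
Ilin et al.\ \cite{ilin} treat learned scores in continuous time.
Zhang et al.\ \cite{sifg} analyze a variant with Gaussian perturbations, assuming a Lipschitz target score.
Xu and Li \cite{xuli} show that forward Euler can fail through loss of regularity, an effect that is absent from the example below.
We know of no earlier correction or alternative proof of the theorems in \cite{gwg}.

In this work, we first show that those theorems are false as stated, so no proof of them exists.
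We then prove corrected versions by a simpler route.
The original argument compares two densities at a fixed point of space, whereas we compare them at the two positions of one particle.
All expectations in a step are then taken under the measure on which the network was trained, and one calculation covers every regularizer considered in \cite{gwg}.
The tools themselves are known.
Change of variables underlies the descent lemmas for Stein variational gradient descent \cite{liu,korba}, and scores are followed along trajectories in \cite{shen,pfode,zhou}.
Our two technical lemmas adapt an integration by parts from \cite{chewi} and Gagliardo--Nirenberg interpolation, which \cite{huang} applied to probability flows.

\section{Background}

\paragraph{Notations.}
The exponents $p,q>1$ satisfy $1/p+1/q=1$.
We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $q$.
The constants $c,C>0$ also depend only on $q$ and may change between statements.
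For a sequence, $\bar a:=\frac1N\sum_{k=0}^{N-1}a_k$.
The Jacobian matrix of $v$ is $\nabla v$, and $\|\cdot\|_{op}$, $\|\cdot\|_F$ are the spectral and Frobenius norms.
The target is a density $\pi=e^{-V}$ with $V\in C^1(\reals^d)$, and the score divergence is
\[
I_q(\mu):=\E_\mu\Big\|\nabla\log\frac{\pi}{\mu}\Big\|_q^q .
\]

\subsection{Generalized Wasserstein Gradient Descent}

Let $g^*$ be the Legendre transform of an even convex regularizer $g$.
At step $k$, GWG fits a field $v_k$ to $u_k:=\nabla g^*(\nabla\log\frac{\pi}{\mu_{kh}})$ and moves the particles by
\[
X_{kh+\tau}=X_{kh}+\tau v_k(X_{kh}),\qquad 0\le\tau\le h .
\]
Here $\mu_t$ is the law of $X_t$, and the output is $\bar\mu_{Nh}:=\frac1{Nh}\int_0^{Nh}\mu_t\,dt$.
To give meaning to the scores and expectations, we take $\mu_0$ positive and locally Lipschitz, with finite $p$-th moment.
We fix $K_0\in(0,\infty)$ with $\KL(\mu_0\|\pi)\le K_0$.
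The hypotheses of \cite{gwg} are the following, for all $k<N$.

\begin{asp}\label{a1}
$g^*=\frac1q\|\cdot\|_q^q$ and $\E_{\mu_{kh}}\|v_k-u_k\|_p^p\le\varepsilon_k$. In this case we put $\kappa=1$.
\end{asp}
\begin{asp}\label{a2}
$g^*$ is $1$-strongly convex and $\kappa$-smooth, and $\E_{\mu_{kh}}\|v_k-u_k\|_2^2\le\varepsilon_k$. In this case we put $p=q=2$.
\end{asp}
\begin{asp}\label{a3}
$v_k$ is twice differentiable, $G_p$-Lipschitz for $\|\cdot\|_p$ and $G_2$-Lipschitz for $\|\cdot\|_2$. Its directional derivatives satisfy $\|\partial_z\nabla v_k\|_{op}\le M_p\|z\|_p$.
\end{asp}

By equivalence of norms we may and do take $G_p\le\sqrt d\,G_2$.
An $\alpha$-strongly convex $g^*$ reduces to Assumption \ref{a2} on replacing $(g^*,v_k,h)$ by $(g^*/\alpha,v_k/\alpha,\alpha h)$.

\subsection{The Claimed Rates}

Theorem 3 of \cite{gwg} asserts that, under Assumptions \ref{a1} and \ref{a3}, a suitable $h$ gives
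\begin{equation}\label{claim1}
I_q(\bar\mu_{Nh})\lesssim\Big(\frac{M_pK_0d}{N}\Big)^{\frac q{q+1}}+\frac{G_2K_0d}{N}+\bar\varepsilon .
\end{equation}
Theorem 4 of \cite{gwg} asserts that, under Assumptions \ref{a2} and \ref{a3}, a suitable $h$ gives
\begin{equation}\label{claim2}
I_2(\bar\mu_{Nh})\lesssim\Big(\frac{\kappa M_2K_0d}{N}\Big)^{\frac23}+\frac{G_2K_0(d+\kappa)}{N}+\bar\varepsilon .
\end{equation}

\section{A Gaussian Counterexample}

\begin{prop}\label{counter}
Let $q>1$, $g^*=\frac1q|\cdot|^q$, $\pi=\mathcal N(0,\sigma^2)$ and $\mu_0=\mathcal N(a\sigma,\sigma^2)$ with $a\ge1$.
Run GWG with the exact fields $v_k=u_k$.
Then Assumptions \ref{a1} and \ref{a3} hold with $\varepsilon_k=G_p=G_2=M_p=0$, and $\KL(\mu_0\|\pi)=a^2/2$.
However, for every $h>0$ and $N\ge1$,
\[
I_q(\bar\mu_{Nh})\ge\Big(\frac{a}{16\sigma N}\Big)^q .
\]
\end{prop}

The proof is in Appendix \ref{app:ex}.
The right side of \eqref{claim1} vanishes here, so \eqref{claim1} is false. The case $q=2$ refutes \eqref{claim2}.
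Letting $\sigma\to0$ shows that no finite function of $(q,d,N,K_0,G_p,G_2,M_p,\bar\varepsilon)$ can serve as a bound, even if $h$ is tuned to $\pi$.
Some information about the target has to enter.

The error in \cite{gwg} is in Lemma D.2, which uses $\mu_{kh+\tau}(x)\det(I+\tau\nabla v_k(x))=\mu_{kh}(x)$.
The first density should be evaluated at $x+\tau v_k(x)$.
As written, the formula would make every density invariant under translations.

\section{Convergence Analysis along Particle Trajectories}\label{sec:main}

The missing information is how much one step deforms the potential. We measure it by
\[
r_k:=\sup_{0\le\tau\le h}\E_{\mu_{kh}}\big\|\nabla\big(V\circ(\mathrm{id}+\tau v_k)-V\big)\big\|_q^q .
\]
We also track $Q_k:=I_q(\mu_{kh})+\kappa^{-1}\E_{\mu_{kh}}\|v_k\|_p^p$.
Our first theorem uses only the original hypotheses.

\begin{thm}\label{general}
Suppose that Assumption \ref{a1} or \ref{a2} holds, together with Assumption \ref{a3}.
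There is $c>0$ such that, if $h\sqrt\kappa\max\{G_p,G_2\}\le c$, then
\begin{equation}\label{main}
I_q(\bar\mu_{Nh})\le\frac1{Nh}\int_0^{Nh}I_q(\mu_t)\,dt
\lesssim\frac{K_0}{Nh}+\kappa(M_pdh)^q+\bar\varepsilon+\kappa\bar r .
\end{equation}
The same upper bound holds for $\bar Q$.
\end{thm}

Up to constants and the term $\kappa\bar r$, this implies the full versions of the original results \cite[Theorems D.9 and D.10]{gwg}.
It also removes their factor $(1-hG_2)^{-d}$ in front of $\bar\varepsilon$, and replaces their $\kappa^2$ by $\kappa$.
The new term is controlled by the following condition.

\begin{asp}[Smoothness of the target]\label{a4}
There is $\lambda>0$ such that for all $x,y$,
\[
\|\nabla V(x)-\nabla V(y)\|_2^q\le\lambda^q\max\{\delta,\delta^p\},\qquad\text{where }\delta=\lambda\|x-y\|_2 .
\]
\end{asp}

This holds with $\lambda=L^{1/(1+\gamma)}$ if $\nabla V$ is H\"older with constant $L$ and exponent $\gamma\in[1/q,p-1]$.
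It covers all Lipschitz scores when $q\le2$, and all bounded Lipschitz scores for every $q$.
For $q>2$ it excludes Gaussians, and it must.
Indeed, with $\sigma$ and $N$ fixed, the lower bound in Proposition \ref{counter} grows like $K_0^{q/2}$. This rules out any bound of the form \eqref{claim1}, even with constants depending on $\pi$.

\begin{thm}\label{lp}
Under Assumptions \ref{a1}, \ref{a3} and \ref{a4}, put $\widetilde G=G_2+\lambda^q$ and $\widetilde M=M_p+\lambda(G_p+\lambda^q)$.
With the step size \eqref{step},
\[
I_q(\bar\mu_{Nh})\lesssim\Big(\frac{\widetilde MK_0d}{N}\Big)^{\frac q{q+1}}+\frac{\widetilde GK_0d}{N}+\bar\varepsilon .
\]
\end{thm}

\begin{thm}\label{l2}
Under Assumptions \ref{a2} and \ref{a3}, suppose that $\nabla V$ is $L$-Lipschitz.
With the step size \eqref{step},
\[
I_2(\bar\mu_{Nh})\lesssim\Big(\frac{\sqrt\kappa\,M_2K_0d}{N}\Big)^{\frac23}+\frac{(\sqrt\kappa\,G_2+\kappa L)K_0}{N}+\bar\varepsilon .
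\]
\end{thm}

All three theorems are proved in Appendix \ref{app:pf}. None of them needs isoperimetry or a Lipschitz Hessian of $V$.
Theorem \ref{lp} has the claimed dependence on $N$, $d$ and $K_0$, and it gives exactly \eqref{claim1} when $\lambda^q\le G_2$ and $\lambda(G_p+G_2)\le M_p$.
Cheng et al.\ informally interpret $G_2$ as the Lipschitz constant of the target score.
If this is made a hypothesis, so that $L\le G_2$, then Theorem \ref{l2} gives \eqref{claim2}, with $\sqrt\kappa$ for $\kappa$ in the first term and no $d$ in the second.

\section{Conclusion}

The rates claimed for GWG do not follow from smoothness of the learned fields alone.
They are recovered once the target score is also regular.
The proof rests on one change-of-variables identity, differentiated once in space and once in time.

\appendix

\section{Details of the Counterexample}\label{app:ex}

Since $\mu\nabla\log\frac\pi\mu=-\mu\nabla V-\nabla\mu$ is linear in $\mu$, we have, for any target,
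\begin{equation}\label{linear}
\bar\mu_{Nh}\nabla\log\frac{\pi}{\bar\mu_{Nh}}=\frac1{Nh}\int_0^{Nh}\mu_t\nabla\log\frac{\pi}{\mu_t}\,dt .
\end{equation}

\begin{proof}[Proof of Proposition \ref{counter}]
If $\mu=\mathcal N(m,\sigma^2)$, then $\nabla\log\frac\pi\mu=-m/\sigma^2$ is constant.
By induction every $v_k$ is constant and $\mu_t=\mathcal N(m_t,\sigma^2)$, which verifies the assumptions.
Integrate \eqref{linear} against $-\sgn(x)$ and apply H\"older's inequality. With $Z\sim\mathcal N(0,1)$,
\[
I_q(\bar\mu_{Nh})^{1/q}\ge\frac1{Nh}\int_0^{Nh}\frac{|m_t|}{\sigma^2}\,\mathbb P\Big(|Z|\le\frac{|m_t|}{\sigma}\Big)\,dt .
\]
On $[0,h]$ we have $m_t=a\sigma(1-\omega t)$ for some $\omega>0$.
The times with $\frac12<\omega t<\frac32$ fill at most two thirds of $[0,h]$.
At the other times $|m_t|\ge a\sigma/2$, so the probability is at least $\mathbb P(|Z|\le\frac12)>\frac38$.
The right side is therefore at least $\frac1{3N}\cdot\frac a{2\sigma}\cdot\frac38=\frac{a}{16\sigma N}$.
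\end{proof}

\begin{rmk}
The failure is not caused by the constants being zero.
Append an independent $\mathcal N(0,1)$ coordinate to $\pi$ and $\mu_0$, and move it only in the last step, with velocity $\tanh x_2$.
The optimal constants become $G_p=G_2=1$ and $M_p=4/(3\sqrt3)$, and $\bar\varepsilon\le1/N$.
The argument above, applied to the first coordinate, gives the same lower bound, which is unbounded as $\sigma\to0$.
\end{rmk}

\section{Proofs for Section \ref{sec:main}}\label{app:pf}

For a positive locally Lipschitz density $\nu$ and a compactly supported Lipschitz field $f$, integration by parts gives Stein's identity
\begin{equation}\label{stein}
\E_\nu[\divg f]=\E_\nu\Big\langle\nabla V+\nabla\log\frac\pi\nu,\,f\Big\rangle .
\end{equation}
We write $\chi\uparrow1$ for smooth compactly supported cutoffs $0\le\chi\le1$ that increase to $1$ with $\sup\|\nabla\chi\|_2\to0$.
They extend \eqref{stein} to any locally Lipschitz $f$ such that $f$ and both integrands are in $L^1(\nu)$.

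\subsection{Main Lemmas}

Assume $h\max\{G_p,G_2\}\le\frac12$ and fix $k$. Write $\E=\E_{\mu_{kh}}$, $v=v_k$, $u=u_k$, and for $0\le\tau\le h$,
\[
T_\tau=\mathrm{id}+\tau v,\qquad J_\tau=I+\tau\nabla v,\qquad
s_\tau=\Big(\nabla\log\frac{\pi}{\mu_{kh+\tau}}\Big)\circ T_\tau,\qquad s=s_0 .
\]
The map $T_\tau$ is a diffeomorphism.
The matrices $J_\tau^{\pm1}$ have norm at most $2$ on $\ell_2$ and $\ell_p$, and hence so do their transposes on $\ell_q$.
The change-of-variables formula reads
\begin{equation}\label{cov}
\psi_\tau:=\Big(\log\frac{\pi}{\mu_{kh+\tau}}\Big)\circ T_\tau=\psi_0-(V\circ T_\tau-V)+\log\det J_\tau .
\end{equation}
By induction, the densities $\mu_t$ are positive, are locally Lipschitz uniformly in $t\le Nh$, and have finite $p$-th moments.
So $v\in L^p(\mu_{kh})$, and the accuracy assumption gives $u\in L^p(\mu_{kh})$.
Under either assumption $\|s\|_q^q\le\|u\|_p^p$, and therefore $Q_k<\infty$.

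\begin{lemma}\label{space}
$\E\|s_\tau-s\|_q^q\lesssim(hG_p)^q\,\E\|s\|_q^q+(M_pdh)^q+r_k$.
\end{lemma}

\begin{proof}
Take the gradient of \eqref{cov}. Since $\nabla\psi_\tau=J_\tau^\top s_\tau$, almost everywhere
\begin{equation}\label{score}
J_\tau^\top(s_\tau-s)=-\tau(\nabla v)^\top s+\nabla\log\det J_\tau-\nabla(V\circ T_\tau-V).
\end{equation}
The first term has $\ell_q$-norm at most $hG_p\|s\|_q$.
The second has $\ell_q$-norm at most $2M_pdh$, because
$|\partial_z\log\det J_\tau|=\tau|\tr(J_\tau^{-1}\partial_z\nabla v)|\le2M_pdh\|z\|_p$.
The third is the field in the definition of $r_k$.
\end{proof}

The next lemma is the usual dissipation formula. We include its proof to show that no further integrability is needed.

\begin{lemma}\label{time}
If $r_k$ and $\KL(\mu_{kh}\|\pi)$ are finite, then
\[
\KL(\mu_{kh}\|\pi)-\KL(\mu_{(k+1)h}\|\pi)=\int_0^h\E\langle s_\tau,v\rangle\,d\tau .
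\]
\end{lemma}

\begin{proof}
By \eqref{cov}, $\partial_\tau\psi_\tau=\tr(J_\tau^{-1}\nabla v)-\langle\nabla V\circ T_\tau,v\rangle$.
The field $f=(\chi v)\circ T_\tau^{-1}$ satisfies $(\divg f)\circ T_\tau=\chi\tr(J_\tau^{-1}\nabla v)+\langle\nabla\chi,J_\tau^{-1}v\rangle$.
Apply \eqref{stein} with $\nu=\mu_{kh+\tau}$ and integrate in $\tau$:
\[
\E[\chi\psi_h]-\E[\chi\psi_0]=\int_0^h\E\big[\chi\langle s_\tau,v\rangle-\langle\nabla\chi,J_\tau^{-1}v\rangle\big]\,d\tau .
\]
Let $\chi\uparrow1$.
The right side converges by dominated convergence, since $v\in L^p$ and $s_\tau$ is bounded in $L^q$ by Lemma \ref{space}.
On the left, the positive part of $\psi_\tau$ is integrable because $\E e^{\psi_\tau}=1$.
Monotone convergence then gives $\E[\chi\psi_\tau]\to-\KL(\mu_{kh+\tau}\|\pi)$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{general}]
Put $\eta_k=\kappa(M_pdh)^q+\varepsilon_k+\kappa r_k$, which we may assume finite, and take $c\le\frac12$.
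Recall that either $\kappa=1$ or $p=q=2$. Lemma \ref{space} gives
\begin{equation}\label{drift}
\kappa\,\E\|s_\tau-s\|_q^q\lesssim c^qQ_k+\eta_k .
\end{equation}
We have $\langle s,u\rangle\ge\max\{\|s\|_q^q,\kappa^{-1}\|u\|_p^p\}$.
Under Assumption \ref{a1} this is an equality.
Under Assumption \ref{a2} it is strong monotonicity and co-coercivity of $\nabla g^*$, since $\nabla g^*(0)=0$.
Together with $\E\|v\|_p^p\le2^p(\E\|u\|_p^p+\varepsilon_k)$, it yields $\E\langle s,u\rangle\ge2^{-p-1}Q_k-\varepsilon_k$.
Now split
\[
\langle s_\tau,v\rangle=\langle s,u\rangle+\langle s,v-u\rangle+\big\langle\kappa^{1/p}(s_\tau-s),\kappa^{-1/p}v\big\rangle
\]
and apply Young's inequality to the last two terms. Since $\kappa^{q/p}=\kappa$,
\[
\E\langle s_\tau,v\rangle\ge2^{-p-2}Q_k-C\big(\varepsilon_k+\kappa\,\E\|s_\tau-s\|_q^q\big)\ge2^{-p-3}Q_k-C'\eta_k ,
\]
where the last step uses \eqref{drift} with $c$ small.
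Insert this in Lemma \ref{time} and sum over $k$. As $\KL\ge0$, we obtain $\bar Q\lesssim K_0/(Nh)+\bar\eta$.

By \eqref{drift} again, $I_q(\mu_{kh+\tau})=\E\|s_\tau\|_q^q\lesssim Q_k+\eta_k$, which proves the second inequality in \eqref{main}.
The first follows from \eqref{linear} and Jensen's inequality.
\end{proof}

For the other two theorems, we will find $h_0$ within the range of Theorem \ref{general} and $H\ge\kappa^{1/q}M_pd$ such that
\begin{equation}\label{absorb}
\kappa r_k\le\theta Q_k+C(Hh)^q\qquad\text{whenever }h\le h_0 ,
\end{equation}
where $\theta=\theta(q)>0$ is as small as we wish.
The finite term $\theta\bar Q$ is then absorbed in the bound on $\bar Q$ from Theorem \ref{general}.
So for every $h\le h_0$, the right side of \eqref{main} is $\lesssim K_0/(Nh)+(Hh)^q+\bar\varepsilon$. The choice
\begin{equation}\label{step}
h=\min\Big\{h_0,\Big(\frac{K_0}{NH^q}\Big)^{\frac1{q+1}}\Big\}\qquad(h=h_0\text{ if }H=0)
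\end{equation}
makes this $\lesssim(HK_0/N)^{q/(q+1)}+K_0/(Nh_0)+\bar\varepsilon$, which is the stated bound in each case.
To check \eqref{absorb}, put $b=\nabla V$.
The chain rule gives $\nabla(V\circ T_\tau-V)=J_\tau^\top(b\circ T_\tau-b)+\tau(\nabla v)^\top b$, so
\begin{equation}\label{split}
r_k\lesssim\sup_{\tau\le h}\E\|b\circ T_\tau-b\|_q^q+h^q\,\E\|(\nabla v)^\top b\|_q^q .
\end{equation}

\begin{proof}[Proof of Theorem \ref{lp}]
Let $n=\max\{1,d^{1/q-1/2}\}$.
Then $\|z\|_q\le n\|z\|_2$, $\|z\|_2\le n\|z\|_p$ and $n^q\le n^{q+1}\le d$.
Assumption \ref{a4} and $p+q=pq$ give
\[
\|b\circ T_\tau-b\|_q^q\le(n\lambda)^{q+1}h\|v\|_p+\big((n\lambda)^qh\big)^p\|v\|_p^p .
\]
By \eqref{split} and Lemma \ref{moment} below,
\[
r_k\lesssim d\lambda^{q+1}h\,Q_k^{1/p}+(d\lambda^qh)^pQ_k+(hG_p)^q(d\lambda^q+Q_k).
\]
Apply Young's inequality to the first term, and recall that $G_p\le\sqrt d\,G_2$.
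This gives \eqref{absorb} with $H=\widetilde Md$ and $h_0=c/(\widetilde Gd)$, for $c$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{l2}]
Here $\|b\circ T_\tau-b\|_2\le Lh\|v\|_2$. By \eqref{split} and Lemma \ref{interp} below,
\[
\kappa r_k\lesssim\kappa h^2\big(L^2\E\|v\|_2^2+G_2^2\E\|s\|_2^2+M_2^2d^2\big)
\le h^2(\kappa^2L^2+\kappa G_2^2)Q_k+\kappa(M_2dh)^2 .
\]
This gives \eqref{absorb} with $H=\sqrt\kappa M_2d$ and $h_0=c/(\sqrt\kappa G_2+\kappa L)$, for $c$ small.
\end{proof}

\subsection{Discussions}

In each step, the proof of Theorem \ref{general} applies $\nabla g^*$ only to the score $s$ at the start of that step.
It therefore needs no continuity estimate for the power map $\nabla g^*$, which is what separates $q\le2$ from $q>2$ in \cite{gwg}.
It also uses the training error only under $\mu_{kh}$, so no bound on $\mu_t/\mu_{kh}$ is needed.

The quantity $r_k$ is itself controlled by the score divergence during the step.
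Solving \eqref{score} for its last term gives $r_k\lesssim\sup_{\tau\le h}I_q(\mu_{kh+\tau})+(M_pdh)^q$.

\subsection{Technical Lemmas}

We keep the notation above. For $q=2$ and Lipschitz $\nabla V$, the first lemma is due to \cite{chewi}.

\begin{lemma}\label{moment}
Under Assumption \ref{a4}, $\E\|b\|_q^q\lesssim d\lambda^q+\E\|s\|_q^q$.
\end{lemma}

\begin{proof}
Fix a coordinate $i$, let $b^i,s^i$ be the corresponding components, and put $\beta(x)=\lambda\big(V(x+e_i/\lambda)-V(x)\big)$.
Over distances up to $1/\lambda$, the field $b$ varies by at most $\lambda$.
Hence $|\beta-b^i|\le\lambda$ and $|\partial_i\beta|\le\lambda^2$.
Let $w=(\beta^2+\lambda^2)^{1/2}\ge\lambda$ and $\phi=\beta w^{q-2}$. Then
\[
|\phi|\le w^{q-1},\qquad
|\partial_i\phi|\le qw^{q-2}\lambda^2\le q\lambda w^{q-1},\qquad
b^i\phi\ge\beta\phi-\lambda w^{q-1}\ge w^q-2\lambda w^{q-1}.
\]
Applying \eqref{stein} to $f=\chi^q\phi\,e_i$ therefore gives
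\[
\E(\chi w)^q\le\E\Big[(\chi w)^{q-1}\big((q+2)\lambda+|s^i|+q|\partial_i\chi|\big)\Big].
\]
H\"older's inequality and $\chi\uparrow1$ yield $\E w^q\lesssim\lambda^q+\E|s^i|^q$.
Since $|b^i|\le2w$, summing over $i$ proves the claim.
\end{proof}

\begin{lemma}\label{interp}
Let $p=q=2$, and write $\|f\|=(\E\|f\|_2^2)^{1/2}$. If $b$ is $L$-Lipschitz, then
\[
\|(\nabla v)^\top b\|\lesssim L\|v\|+G_2\|s\|+M_2d .
\]
\end{lemma}

\begin{proof}
Put $A=\nabla v$ and
\[
U=G_2\|s\|+M_2d,\qquad W=\max\{\|Ab\|,\|A^\top b\|\},\qquad F^2=\E\|A\|_F^2\le dG_2^2 .
\]
Lemma \ref{moment} with $\lambda=\sqrt L$ gives $\|b\|\lesssim\sqrt{dL}+\|s\|$.
Thus $b,s,v\in L^2(\mu_{kh})$, which shows $W<\infty$ and justifies both uses of \eqref{stein} below.

First take $f=A^\top v$.
Its divergence is $\|A\|_F^2+\langle\Delta v,v\rangle$, and $\|\Delta v\|_2\le M_2d$. Hence
\begin{equation}\label{frob}
F^2=\E\langle A(b+s)-\Delta v,v\rangle\le(W+U)\|v\| .
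\end{equation}
Next take $f=B^\top Bb$, where $B\in\{A,A^\top\}$ attains the maximum in $W$.
Since $\|\partial_jB\|_{op}\le M_2$,
\begin{align*}
\divg f&=\sum_j\Big(\langle(\partial_jB)e_j,Bb\rangle+\langle Be_j,(\partial_jB)b\rangle\Big)+\tr(B^\top B\,\nabla b)\\
&\le M_2d\,\|Bb\|_2+\sqrt d\,M_2\|A\|_F\|b\|_2+L\|A\|_F^2 .
\end{align*}
By \eqref{stein},
\[
W^2=\E[\divg f-\langle Bs,Bb\rangle]\le UW+\sqrt d\,M_2F\|b\|+LF^2 .
\]
The middle term is $\lesssim M_2d\,(\sqrt LF+G_2\|s\|)\lesssim U^2+LF^2$.
With \eqref{frob}, we obtain $W^2\lesssim(U+L\|v\|)(W+U)$, and so $W\lesssim U+L\|v\|$.
\end{proof}

\section{Limitations and Future Work}

\paragraph{Dependence on the target.}
Proposition \ref{counter} forces some dependence on $\pi$, but we do not claim that Assumption \ref{a4} or the constant $\widetilde M$ is optimal.
An $L^q$ version of Lemma \ref{interp} might reduce $\widetilde M$.

\paragraph{Population analysis.}
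As in \cite{gwg}, the results concern the law of the particles rather than a finite sample.
They assume that accurate fields with uniform smoothness bounds are available at every step.

\end{document}
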